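# Generic Identification in Sequential Treatment Regimes with Continuous Instruments and One Excluded Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies dynamic marginal treatment effects (MTEs) when choices respond to past outcomes and the unobservables are arbitrarily dependent over time. Each period has a continuous instrument that shifts an unknown choice threshold monotonically, and the ranges of the thresholds overlap across histories. I first show that the formula of Picchetti (2023) can fail under its own assumptions, and I give a valid one. The main result dispenses with the assumption that thresholds equal propensity scores. In smooth models with bounded outcomes, excluding the first instrument from the last choice equation identifies all dynamic MTEs on the overlap region, for a generic distribution of the unobservables. With finitely valued outcomes the characterization is exact: the MTEs of a period $t\geq2$ are generically identified if and only if some choice equation dated $t$ or later omits a lagged instrument.

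## 1 Introduction

Many treatments are chosen more than once. People decide whether to continue after seeing how they have fared, and the traits that made them reluctant at first tend to persist. Differences in take-up across histories therefore mix the effect of the history with differences in who reaches it. Comparing treatment sequences for the same kind of person requires separating the two.

Picchetti (2023) proposes to identify dynamic MTEs by joining the approach of Heckman and Vytlacil (2005) to the g-formula of Robins (1986). In that paper each choice threshold equals the observed propensity score. This is restrictive: it forces the resistances to treatment in the first two periods to be independent over the range that the instruments reach. The present paper leaves the dependence among all unobservables unrestricted and asks when the MTEs can still be recovered.

In the structural literature, Heckman and Navarro (2007) and Heckman, Humphries and Veramendi (2016) allow persistent unobservables in models of irreversible choices and use large support conditions. Han (2021) identifies average effects, even with binary instruments. He assumes rank similarity, additional variables excluded from the choice equations, and no lagged instrument in any choice equation. Michael et al. (2024) restrict how compliance depends on the confounders, and Sojitra and Syrgkanis (2024) identify certain complier effects under one-sided noncompliance. Han (2024) and Han and Kaido (2024) derive identified sets.

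The closest result is that of Lee and Salanié (2018). They identify MTEs with dependent unobservables by a ratio of mixed derivatives when the thresholds are known. Their Section 4.3 considers two periods and recovers the second threshold through an argument of Shaikh and Vytlacil (2011). That argument concerns one endogenous binary regressor, so it does not cover a lagged outcome that is itself correlated with the second resistance.

I work with monotone continuous instruments and overlapping threshold ranges, for any number of periods. Theorem 1 corrects the main theorem of Picchetti (2023) and extends it to dependent resistances, under a condition on the observed distribution. Theorem 2, the main result, concerns smooth models with bounded outcomes. It shows that the condition holds generically once one lagged instrument is absent from the last choice equation, provided the outcomes that precede that instrument, if any, are finitely valued. All earlier choice equations may contain every lagged instrument. It also shows that without such an exclusion the last-period MTEs are generically unidentified. Neither rank similarity nor large support is used.

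Several ingredients have precedents. Berry and Compiani (2023) use past shifters as instruments for endogenous states. Vytlacil and Yildiz (2007) and Vuong and Xu (2017) match index values or outcomes across treatment states. Sojitra and Syrgkanis (2024) apply the g-formula to instruments. Generic identification is studied by Ekeland, Heckman and Nesheim (2004), and generic completeness by Andrews (2017).

**Organization of the paper:** Section 2 sets up the model and Section 3 states the results. Section 4 interprets the exclusion, Section 5 verifies identification in an explicit design, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Framework

Periods are $t=1,\dots,T$. A superscript collects a variable up to a date, as in $Y^t=(Y_1,\dots,Y_t)$. Treatments $D_t$ are binary, and $H_t=(D^t,Y^t)$ is the history. Everything is conditional on baseline covariates. The potential outcomes along a sequence $d^t$ are $Y^t(d^t)=(Y_1(d_1),\dots,Y_t(d^t))$. They may be generated by any recursive outcome equation.

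**Assumption NA:** $Y_t=Y_t(D^t)$ for every $t$.

Treatment is chosen according to
$$D_t=\mathbf 1\{\eta_t\le\Psi_t(H_{t-1},Z^t)\}=\mathbf 1\{V_t\le q_t(H_{t-1},Z^t)\}.\tag{1}$$
Here $\eta_t$ has a continuous distribution function $F_{\eta_t}$. The resistance $V_t=F_{\eta_t}(\eta_t)$ is uniform, and $q_t=F_{\eta_t}\circ\Psi_t$ is the threshold. The resistances may depend on each other and on all potential outcomes.

**Assumption C:** For each $d^T$, the outcomes $Y^T(d^T)$ are integrable, and $(Y^T(d^T),V^T)$ has a density with respect to $\lambda^T\otimes\text{Lebesgue}$. Here $\lambda^t=\lambda_1\otimes\dots\otimes\lambda_t$, and $\lambda_t$ is a fixed $\sigma$-finite measure on the outcome set $\mathcal Y_t\subseteq\mathbb R$.

**Assumption SX:** $(Y^T(d^T),V^T)\perp Z^T$ for each $d^T$.

The next assumption states what variation the instruments must have.

**Assumption OV:** $Z^T$ has a positive density on $[0,1]^T$. Each $q_t$ is continuous, and strictly increasing in $z_t$. The interval
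$$I_t=\Big[\sup_{h_{t-1},z^{t-1}}q_t(h_{t-1},z^{t-1},0),\ \inf_{h_{t-1},z^{t-1}}q_t(h_{t-1},z^{t-1},1)\Big]$$
has positive length.

The interval $I_t$ contains the resistances that can be made marginal after every history. It is unknown and may be short. I call $I^t=I_1\times\dots\times I_t$ the overlap region.

**Assumption EX:** For known, possibly empty, sets $E_t\subseteq\{1,\dots,t-1\}$, the function $q_t$ does not depend on $z_s$ when $s\in E_t$.

In Picchetti (2023) every $E_t$ is empty. In Han (2021) every $E_t$ contains all the lags. Thresholds with values in $[0,1]$ that satisfy OV and EX are *admissible*. A quantity is *identified* if it is the same in all structures that satisfy the maintained assumptions and generate the observed distribution.

The targets are the marginal treatment responses (MTRs) and their differences:
$$m_{d^t}(v)=\mathbb E[Y_t(d^t)\mid V^t=v],\qquad MTE(d^t,\bar d^t;v)=m_{d^t}(v)-m_{\bar d^t}(v).$$
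Let $c_t$ be the density of $V^t$. The average treatment effect (ATE) is the integral of the MTE against $c_t$.

Picchetti (2023) defines $V_t$ as a rank conditional on the observed past and also imposes SX on it. The thresholds are then propensity scores. I treat this as an optional restriction.

**Assumption PS:** $q_t(H_{t-1},Z^t)=\Pr(D_t=1\mid H_{t-1},Z^t)$, and $(H_{t-1},Z^t)$ has full support, for every $t$.

Conditioning on $D_1=1$ shows that PS implies $\Pr(V_1\le v_1,V_2\le v_2)=v_1v_2$ on $I^2$. It thus excludes, for example, jointly normal $\eta_1$ and $\eta_2$ with nonzero correlation.

## 3 Identification

The idea is to reconstruct an experiment in which each instrument is adjusted to cancel the effect of the past on the current choice. For $u\in I_t$, the *compensating rule* $r_t$ is defined by
$$q_t\big(h_{t-1},z^{t-1},r_t(h_{t-1},z^{t-1},u)\big)=u.\tag{2}$$
It is continuous, and strictly increasing in $u$. When it is used, $D_t=\mathbf 1\{V_t\le u\}$ after every history.

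### 3.1 Two-period toy model

Theorem 1 of Picchetti (2023) differentiates a mean conditional on $Y_1$ and then averages over the observed distribution of $Y_1$ given $(D_1,Z_1)$. This does not in general return the MTR.

Let $Z_1,Z_2,V_1,V_2$ be independent uniforms and let $D_t=\mathbf 1\{V_t\le Z_t\}$. Let every potential outcome equal a binary variable $B$ with $\Pr(B=1\mid V^2,Z^2)=V_1$. All assumptions of that theorem hold, every MTR equals $v_1$, and treatment has no effect. The Appendix shows that the formula nevertheless gives
$$m_{(1,1)}(v)=(v_1)^2,\qquad m_{(0,0)}(v)=v_1+(v_1)^2.$$
The remedy is to integrate over histories first, under the compensating rule, and to differentiate afterwards.

The harder problem is to find that rule without PS. Suppose $Y_1$ is binary and $Z_1$ is absent from $q_2$. A candidate rule assigns a value of $Z_2$ to each of the four histories $(d,y)$, and so induces four thresholds $a_{dy}$. Under the candidate, the derivative of second-period take-up with respect to $v_1=q_1(z_1)$ is
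$$\Pr(V_2\le a_{1,Y_1(1)}\mid V_1=v_1)-\Pr(V_2\le a_{0,Y_1(0)}\mid V_1=v_1).$$
This derivative is observable, and it vanishes at every $v_1$ when the four thresholds coincide. So there is a continuum of equations for four unknowns. With more periods there is a second source of equations: once the rule for $V_T$ is known, the dependence between $V_T$ and the earlier unobservables restricts the earlier rules.

### 3.2 Main Identification Result

A *plan* $\zeta$ is a sequence of measurable functions $\zeta_t(h_{t-1})\in[0,1]$ used to set the instruments. Write $\zeta^t(h)$ for the first $t$ values that it assigns along a history $h$, and $P^\zeta$ for the resulting distribution of histories. The plan *follows $r_t(\cdot,u)$* if $\zeta_t(h_{t-1})=r_t(h_{t-1},\zeta^{t-1}(h),u)$.

**Lemma 1.** *Under NA, C, SX and OV, the density $p(h_t\mid z^t)$ of $H_t$ given $Z^t$ has a version that is continuous in $z^t$. It is unique outside a null set of histories. Under any plan $\zeta$, the density of $H_t$ is given by the g-formula*
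$$p\big(h_t\mid\zeta^t(h)\big)=\prod_{k=1}^tp\big(d_k,y_k\mid h_{k-1},\zeta^k(h)\big).$$

Thus $P^\zeta$ is identified for every given plan. Take admissible candidate thresholds $\tilde q$, with intervals $\tilde I_t$ and rules $\tilde r_t$. Call the candidate *balanced through $n$* if two conditions hold.

- **(B1)** For $t\le n$ and $u\in\tilde I_t$, every plan that follows $\tilde r_t(\cdot,u)$ has $P^\zeta(D_t=1)=u$.
- **(B2)** Let $t<n$ and $w\in\tilde I_n$. Two plans that follow $\tilde r_n(\cdot,w)$ give $(D_t,D_n)$ the same distribution whenever they coincide through period $t$ or both follow the same $\tilde r_t(\cdot,u)$.

The true thresholds are balanced. The following condition involves only the observed distribution and the sets $E_t$.

**Assumption UB($n$):** All admissible candidates that are balanced through $n$ have the same intervals and rules in periods $1,\dots,n$.

For $v\in I^t$, let $\zeta_v$ follow $r_k(\cdot,v_k)$ in every period $k\le t$. With $h=(d^t,y^t)$, define
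$$G_{d^t}(v)=\int p\big(h\mid\zeta_v^t(h)\big)\,d\lambda^t(y^t),\qquad G^Y_{d^t}(v)=\int y_t\,p\big(h\mid\zeta_v^t(h)\big)\,d\lambda^t(y^t).$$
Put $\sigma(d^t)=(-1)^{\#\{k:\,d_k=0\}}$ and $\partial_{1:t}=\partial_1\cdots\partial_t$. The latter denotes the density of the rectangular increments of a function, which is the ordinary mixed derivative when that density is continuous.

**Theorem 1.** *Under NA, C, SX, OV and EX, for almost every $v\in I^t$,*
$$c_t(v)=\sigma(d^t)\,\partial_{1:t}G_{d^t}(v),\qquad m_{d^t}(v)=\frac{\partial_{1:t}G^Y_{d^t}(v)}{\partial_{1:t}G_{d^t}(v)}\quad\text{where }c_t(v)>0.\tag{3}$$
*Suppose also that PS is maintained, or that UB($n$) holds for some $n\ge t$. Then $I^t$ is identified, and (3) identifies $c_t$ and all period-$t$ MTRs and MTEs on it. If $I^t=[0,1]^t$, the ATEs are identified too.*

Under PS, this is the corrected form of Picchetti's theorem. Formula (3) is the ratio of Lee and Salanié (2018), applied to the reconstructed experiment. It remains to determine when UB holds.

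A *smooth model* has the following features.

- Each $\mathcal Y_t$ is a finite set or a compact interval, with at least two points, and $\lambda_t$ is the uniform probability on it.
- Each $\Psi_t$ is infinitely differentiable, takes values in $[0,1]$, and omits the instruments in $E_t$. It satisfies $\partial\Psi_t/\partial z_t>0$ and $\max\Psi_t(\cdot,0)<\min\Psi_t(\cdot,1)$.
- The vector $\omega$, which lists $\eta^T\in[0,1]^T$ and all potential outcomes, ranges over the corresponding product space $\Omega$. Its density $f$ belongs to the set $\mathcal F$ of strictly positive, infinitely differentiable densities on $\Omega$.
- $Z^T$ is independent of $\omega$ and has a positive density on $[0,1]^T$.

Such a model satisfies NA, C, SX, OV and EX. Give $\mathcal F$ the topology of uniform convergence of all derivatives, which makes it a Baire space. A property is *generic* if it holds on a countable intersection of open dense sets.

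There is also an analogue of measure zero. A Borel set of smooth functions with integral one is *shy* if some compactly supported probability measure on that affine space gives zero mass to all its translates. Subsets of such sets are also called shy. Countable unions of shy sets are shy (Hunt, Sauer and Yorke, 1992).

**Theorem 2.** *Fix any indices $\Psi_1,\dots,\Psi_T$ of a smooth model, unknown to the researcher. PS is not maintained.*

*(i) Suppose $s\in E_n$ for some $s<n\le T$, and $\mathcal Y_1,\dots,\mathcal Y_{s-1}$ are finite, which is no restriction when $s=1$. Then UB($n$) holds for generic $f\in\mathcal F$. For such $f$ and every $t\le n$, all period-$t$ MTRs and MTEs are identified on $I^t$ by (3). If $\mathcal Y_1,\dots,\mathcal Y_{n-1}$ are finite, the set of exceptional $f$ is also shy.*

*(ii) Suppose $t\ge2$ and $E_n=\emptyset$ for all $n\ge t$. Fix $e_k\in(\max\Psi_k(\cdot,0),\min\Psi_k(\cdot,1))$ and put $v_k=F_{\eta_k}(e_k)$ for $k\le t$. For every $f$ in an open dense subset of $\mathcal F$, there is an observationally equivalent smooth model with the same $q_1,\dots,q_{t-1}$ in which every $m_{d^t}(v)$, and every $MTE(d^t,\bar d^t;v)$ with $d^t\neq\bar d^t$, takes a different value.*

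*In particular, if outcomes are finitely valued, the MTEs of a period $t\ge2$ are generically identified on $I^t$ if and only if $E_n\ne\emptyset$ for some $n\ge t$.*

Part (i) is a global result, and the competing structures need not be smooth. With $s=1$ and $n=T$, one of the $T(T-1)/2$ possible lag exclusions suffices for the whole panel, even with continuous outcomes. The theorem also shows that later choices can identify earlier effects. If $Z_1$ enters the second choice, two periods of data generically fail to identify the second-period MTEs. Observing a third choice from which $Z_1$ is absent generically identifies them.

The word "generic" cannot be removed from the statement about UB. Let $T=2$, $E_2=\{1\}$, $\Psi_t=z_t$ and $f\equiv1$, with $Y_1$ binary. Then the rules $u+\epsilon(2y_1-1)u(1-u)$ are balanced for every small $\epsilon$.

An explicit condition is available when the lowest instrument value is known to prevent treatment. It is a rank condition in the spirit of Chernozhukov and Hansen (2005). Let $P_h(u,z)$ be the probability that $H_{t-1}=h$, given $V_t=u$, when the lagged instruments are set to $z$.

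**Proposition 1.** *Maintain NA, C, SX, OV, EX and the restriction $q_t(\cdot,0)=0$. Suppose $\mathcal Y_1,\dots,\mathcal Y_{t-1}$ are finite and each $P_h(u,z)$ is continuous in $u\in[0,1]$. Suppose that, for every $u$ and every interior value of the lagged instruments outside $E_t$, the $P_h(u,z)$ are linearly independent as functions of $(z_s)_{s\in E_t}$. Then $I_t$ and $r_t$ are identified. If these conditions hold in periods $2,\dots,t$, then (3) identifies the period-$t$ MTRs on $I^t$.*

## 4 Motivating Examples

Consider a tutoring program with a subsidy drawn from a continuous distribution each term. Families differ persistently in their willingness to enroll and react to their child's results. Past subsidies may matter directly by setting a reference price. The exclusion in Theorem 2 allows all of this. It asks that the first subsidy have no direct effect on the final decision, given the enrollment and results in between.

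Repeated court cases are a second example, with judge leniency as the instrument. Unrecorded traits of a defendant are likely to influence every judge, which makes PS implausible. The exclusion holds if the last judge responds to the defendant's record but not separately to the leniency of the first judge.

## 5 A Close-to-Application Design

Proposition 1 can be checked by hand in a variant of the two-period design of Picchetti (2023). Let $Y_1$ be binary, $E_2=\{1\}$ and $q_2(\cdot,0)=0$, with the thresholds otherwise any admissible ones. Let $c_2$ be any positive continuous copula density on $[0,1]^2$, and let
$$\Pr(Y_1(d)=1\mid V^2=v)=\theta_d(v)=\Phi(k_d+b_dv_1+l_dv_2),\qquad 0<|b_0|<|b_1|,$$
where $\Phi$ is the standard normal distribution function. The original design has $b_0=-1$, $b_1=-2$ and $l_0=l_1=0$.

Suppose $\sum_{d,y}g_{dy}P_{(d,y)}(u,z_1)=0$ for all $z_1$. Differentiating in $v_1=q_1(z_1)$ and dividing by $c_2(v_1,u)$ gives
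$$(g_{10}-g_{00})+(g_{11}-g_{10})\theta_1(v_1,u)-(g_{01}-g_{00})\theta_0(v_1,u)=0\quad\text{on }I_1.$$
The $v_1$-derivatives of $\theta_0$ and $\theta_1$ are Gaussian curves of different widths, so they are not proportional on any interval. Hence the four $g_{dy}$ are equal. They are zero because the four probabilities sum to one. All second-period MTEs are therefore identified on $I^2$, without knowledge of the copula or of the probit form.

## 6 Conclusion

With monotone continuous instruments and overlap, excluding the first instrument from the last choice generically identifies the dynamic MTEs of a smooth model on the overlap region. For finitely valued outcomes, Theorem 2 settles every pattern of lag exclusions.

The theorem leaves open the case in which every available excluded instrument is preceded by a continuous outcome. I also do not treat discrete instruments or estimation. Generic uniqueness gives no bound on how sensitive the recovered rules are to sampling error.

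## Appendix

For $x\in[0,1]^t$, let $R(d^t,x)$ be the rectangle whose $k$th side is $[0,x_k]$ if $d_k=1$ and $(x_k,1]$ if $d_k=0$.

### Computations for the toy model

Conditional on $Y_1=0$, both means below are zero. Conditional on $Y_1=1$ and $Z^2=v$, the means of $D_1D_2Y_2$ and $(1-D_1)(1-D_2)Y_2$ are $(v_1)^2v_2$ and $(1-(v_1)^2)(1-v_2)$. Both have mixed derivative $2v_1$. The weights $\Pr(Y_1=1\mid D_1=d,Z_1=v_1)$ are $v_1/2$ for $d=1$ and $(1+v_1)/2$ for $d=0$. Multiplying gives the values in Section 3.1.

The appendix of Picchetti (2023) uses weights that do not condition on $D_1$. That variant fails once $Y_1(0)$ is changed to $1-B$. Then $W(v_1)=\Pr(Y_1=1\mid Z_1=v_1)=\{(v_1)^2+(1-v_1)^2\}/2$, and the variant gives $v_1-(v_1)^2W'/(2W)$ in place of $m_{(1,1)}=v_1$.

### Proof of Lemma 1

Let $\varphi_{d^t}$ be the density of $(Y^t(d^t),V^t)$. Let $q^t(h,z^t)$ list the first $t$ thresholds along $h$. By NA and induction on the period, a plan produces treatments $d^t$ exactly when
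$$V^t\in R\big(d^t,q^t(h,\zeta^t(h))\big)\quad\text{at }h=(d^t,Y^t(d^t)).$$
The density of $H_t$ under the plan is therefore $p(h\mid\zeta^t(h))$, where
$$p(h\mid z^t)=\int_{R(d^t,\,q^t(h,z^t))}\varphi_{d^t}(y^t,v)\,dv.$$
Constant plans and SX show that $p$ is a version of the observed conditional density. It is continuous in $z^t$ for almost every $h$, by dominated convergence. By Fubini's theorem and OV, for almost every $h$ two such versions agree at almost every $z^t$, and hence at every $z^t$. The product form is the chain rule. ∎

### Proof of Theorem 1

Under $\zeta_v$ we have $D_k=\mathbf 1\{V_k\le v_k\}$ for $k\le t$. Lemma 1 then gives
$$G_{d^t}(v)=\int_{R(d^t,v)}c_t,\qquad G^Y_{d^t}(v)=\int_{R(d^t,v)}m_{d^t}\,c_t.$$
Their increments over a rectangle in $I^t$ are $\sigma(d^t)$ times the integrals of $c_t$ and $m_{d^t}c_t$ over that rectangle. This proves (3).

Under PS, the data and continuity determine each $q_t$, and so $I_t$ and $r_t$.

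Now assume UB($n$). In any structure, a plan that follows that structure's own rule has $D_t=\mathbf 1\{V_t\le u\}$, which gives (B1). The two plans in (B2) produce the same pair of random variables $(D_t,D_n)$. By Lemma 1, observationally equivalent structures share every $P^\zeta$. All their thresholds are therefore balanced for the same data, and by UB($n$) they share intervals and rules.

In both cases $G$ and $G^Y$ are identified. Integration against $c_t$ gives the claim about ATEs. ∎

### Two auxiliary lemmas

**Lemma 2.** *Let $q$ and $\tilde q$ be admissible, and let $\mathcal Y_1,\dots,\mathcal Y_{t-1}$ be compact. Suppose $q_t(h,z,\tilde r_t(h,z,u))=u$ for all $h$, $z$ and $u\in\tilde I_t$. Then $\tilde I_t=I_t$ and $\tilde r_t=r_t$.*

*Proof.* The hypothesis gives $\tilde I_t\subseteq I_t$, and $\tilde r_t=r_t$ on $\tilde I_t$. By compactness, some $(h,z)$ has $\tilde r_t(h,z,\min\tilde I_t)=0$. Hence $\min I_t\ge q_t(h,z,0)=\min\tilde I_t$. The upper endpoint is symmetric. ∎

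The next lemma shows that certain equations generically have no solution. A *box* is a subset of $\Omega$ that is a product of singletons in the finite coordinates and rational open intervals in the others.

Consider measurable functions $g_{a,\tau}:\Omega\to[-1,1]$, indexed by $a\in\mathcal A\neq\emptyset$ and $\tau\in N$. Put $L(a,f)(\tau)=\int g_{a,\tau}f$. Call the family a *test* in either of two cases.

- **Type I.** $N$ is the side of a box $O$ in some coordinate $\eta_j$. On $O$, $g_{a,\tau}$ equals one of $\pm\mathbf 1\{\eta_j\le\tau\}$ and $\pm\mathbf 1\{\eta_j>\tau\}$, the same one for all $a$ and $\tau$. For each smooth $f$, every $\tau$-derivative of $L(a,f)$ is bounded uniformly in $(a,\tau)$.
- **Type II.** $N$ is finite, $\mathcal A\subseteq[0,1]^m$ with $m<|N|$, and $L(\cdot,f)$ is Lipschitz for each smooth $f$. There are boxes $O_*$ and $O_{\tau'}$, $\tau'\in N$, on which every $g_{a,\tau}$ is constant. Its value on $O_*$ is zero. Its values on the $O_{\tau'}$ form an invertible $N\times N$ matrix that does not depend on $a$.

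The *exceptional set* of a test is
$$\mathcal B=\Big\{f:\ \inf_{a\in\mathcal A}\ \sup_{\tau\in N}|L(a,f)(\tau)|=0\Big\}.$$

**Lemma 3.** *The exceptional set of a test is closed and nowhere dense in $\mathcal F$. It is shy in type II. It is also shy in type I if $\mathcal A\subseteq[0,1]^m$ for some $m$ and $L(\cdot,f)(\tau)$ is Lipschitz for all smooth $f$ and all $\tau$.*

*Proof.* Since $|g|\le1$, the infimum is Lipschitz in $f$ for the $L^1$ norm. So $\mathcal B$ is closed.

There is a linear map $J$, whose values are smooth functions with integral zero, such that $L(a,J\phi)=\phi$ for every $a$.

- In type I, for $\phi\in C_c^\infty(N)$, take $J\phi=\gamma\,\phi'(\eta_j)$. Here $\gamma$ is a smooth function of the other coordinates, supported in the other sides of $O$, with integral $1$ or $-1$ as needed.
- In type II, for $\phi\in\mathbb R^N$, take the appropriate linear combination of the differences $\gamma_{\tau'}-\gamma_*$. Here $\gamma_{\tau'}$ and $\gamma_*$ are smooth bumps of integral one in the corresponding boxes.

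Consequently,
$$f+J\phi\in\mathcal B\ \Longrightarrow\ -\phi\text{ is in the uniform closure of }\{L(a,f):a\in\mathcal A\}.\tag{4}$$

In type II this closure lies in a Lipschitz image of a subset of $\mathbb R^m$, so it is Lebesgue null in $\mathbb R^N$. This holds for every smooth $f$. Hence $\mathcal B$ has empty interior, and the uniform measure on $J([0,1]^N)$ shows that it is shy.

In type I, derivative bounds pass to smooth uniform limits, as one sees from finite differences. So the right side of (4) implies $\|\phi^{(\ell)}\|_\infty\le C_\ell(f)$ for every $\ell$. Any neighborhood of $f$ in $\mathcal F$ contains a $C^\ell$ ball for some $\ell$. Take $0\ne\chi\in C_c^\infty(N)$ and $\phi_i(\tau)=i^{-\ell-2}\chi(\tau)\sin(i\tau)$ for integers $i$. Then $J\phi_i\to0$ in $C^\ell$, while $\|\phi_i^{(\ell+3)}\|_\infty\to\infty$. For large $i$, $f+J\phi_i$ lies in the neighborhood and outside $\mathcal B$.

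For the last claim, choose $m+1$ points of $N$ and functions $\phi_0,\dots,\phi_m\in C_c^\infty(N)$ whose values there form the identity matrix. Evaluate (4) at these points for $\phi$ in their span, and argue as in type II. ∎

### Proof of Theorem 2(i)

Let $\tilde q$ be admissible and balanced through $n$ for the data generated by $f$. For $u\in\tilde I_t$, define
$$a_t(h_{t-1},z^{t-1},u)=\Psi_t\big(h_{t-1},z^{t-1},\tilde r_t(h_{t-1},z^{t-1},u)\big).$$
This function is continuous, and strictly increasing in $u$. Because both $\Psi_n$ and $\tilde q_n$ omit $z_s$, so does $a_n$. Under a plan that follows $\tilde r_t(\cdot,u)$, the true choice is $D_t=\mathbf 1\{\eta_t\le a_t\}$.

Say that $a_t$ has *order $k$* if it depends on $(h_{t-1},z^{t-1})$ only through $(h_k,z^k)$. It always has order $t-1$. It suffices to show that $a_1,\dots,a_n$ have order zero. Indeed, (B1) then gives $F_{\eta_t}(a_t(u))=u$, and Lemma 2 applies.

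**What happens if the order cannot be lowered.** Suppose $a_t$ has order $k\ge1$ but not order $k-1$. Then for some $u$, the function $b=a_t(\cdot,u)$ satisfies
$$b\big((h_{k-1},1,y),z\big)\ne b\big((h_{k-1},0,y'),z'\big)\tag{5}$$
for some $h_{k-1},y,y'$ and some $z,z'\in[0,1]^k$ that differ only in that $z_k>z'_k$. To see this, suppose equality always held. Setting $z_k'=0$ and then $z_k=1$, and using continuity, would show that $b$ is free of $(d_k,y_k,z_k)$.

By continuity, take $z$ and $z'$ rational and interior, and take the continuous outcomes interior. Let $H_k(z)$ be the history, as a function of $\omega$, when the instruments are set to $z$. Put
$$\Delta_b(z,z')=\mathbf 1\{\eta_t\le b(H_k(z),z)\}-\mathbf 1\{\eta_t\le b(H_k(z'),z')\}.$$

At interior instrument values the indices lie in $(0,1)$. We can therefore choose an interior point $\omega_0$ as follows.

- Its coordinates dated before $k$ produce $h_{k-1}$, with strict inequalities in (1).
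- Its $\eta_k$ is strictly between $\Psi_k(h_{k-1},z')$ and $\Psi_k(h_{k-1},z)$.
- It has $Y_k(d^{k-1},1)=y$ and $Y_k(d^{k-1},0)=y'$.
- Its $\eta_t$ is strictly between the two sides of (5).

Then $\Delta_b$ is constantly $1$ or constantly $-1$ near $(\omega_0,z,z')$.

Each step below shows that this situation places $f$ in the exceptional set of a test. A test is specified by finitely many integers, finitely valued histories, rational instrument values, boxes and signs. Its set $\mathcal A$ consists of *all* $[0,1]$-valued continuous functions $b$, or arrays, of the stated form for which $g$ has the stated values on the boxes. There are thus countably many tests, and the list does not depend on $f$ or $\tilde q$. Take $f$ outside all their exceptional sets, so that each step ends in a contradiction.

**Step 1: $t=n$ and $k>s$.** Let $h_{s-1}$ and $d_s$ be the corresponding parts of $h_{k-1}$. Choose a small rational interval $N$ around $\Psi_s(h_{s-1},z^s)$, with closure in the interior of the range of $\Psi_s(h_{s-1},z^{s-1},\cdot)$. For $\tau$ in its closure, obtain $z(\tau)$ and $z'(\tau)$ by replacing the common coordinate $z_s$ with the solution of $\Psi_s(h_{s-1},z^{s-1},z_s)=\tau$. This solution is smooth in $\tau$. Put
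$$g_{b,\tau}=\mathbf 1\{D_s=d_s\}\,\Delta_b(z(\tau),z'(\tau)),$$
where $D_s$ is the choice under $z(\tau)$.

Consider two plans that use $z(\tau)$ and $z'(\tau)$ through period $k$ and follow $\tilde r_n(\cdot,u)$ in period $n$. They coincide through period $s$, so (B2) gives $L(b,f)=0$.

Take a box with $\eta_s$-side $N$ and with its other sides small around $\omega_0$. Outcomes before $s$ are finitely valued, so $H_{s-1}=h_{s-1}$ on the box and $D_s=\mathbf 1\{\eta_s\le\tau\}$ there. If $N$ and the box are small enough, then $g_{b,\tau}=\pm\mathbf 1\{D_s=d_s\}$ on the box, with a fixed sign.

For the derivative bound, write $L(b,f)(\tau)$ as a finite signed sum over treatment paths. Each term integrates a marginal of $f$ over $y^k$, over $\eta^k$ in a rectangle whose corner is smooth in $(y^k,\tau)$, and over $\eta_n\in[0,b]$. Since $b$ omits $z_s$, this last limit does not move with $\tau$. All $\tau$-derivatives are therefore bounded uniformly over such $b$.

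This is a type I test. Descending in $k$ shows that $a_n$ has order $s$.

**Step 2: $t=n$ and $k=s$.** Define $N=(\tau_-,\tau_+)$, $z(\tau)$ and the box in the same way. Put $g_{b,\tau}=\Delta_b(z(\tau),z(\tau_-))$. Condition (B1) gives $L(b,f)=0$.

On the box, $D_s=0$ under $z(\tau_-)$ and $D_s=\mathbf 1\{\eta_s\le\tau\}$ under $z(\tau)$. Since $b$ omits $z_s$, we have $g_{b,\tau}=\pm\mathbf 1\{\eta_s\le\tau\}$ there. The derivative bound holds as in Step 1. This is a type I test, so $a_n$ has order $s-1$.

**Step 3: $t=n$ and $k<s$.** This step is empty when $s=1$. Extend $z$ and $z'$ to length $s-1$ with entries $1/2$. Choose the coordinates $\eta_{k+1},\dots,\eta_{s-1}$ of $\omega_0$ successively, away from the relevant index values. Then $h=H_{s-1}(z)$ and $h'=H_{s-1}(z')$ are constant near $\omega_0$.

Let $M$ be the number of histories of length $s-1$, which is finite, and let $K=4M+1$. Choose $u_0<\dots<u_K$ in $\tilde I_s$. By (5) and continuity, after exchanging $(h,z)$ and $(h',z')$ if necessary, there are interior points $w_0<\dots<w_K$ of $\tilde I_n$ such that
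$$\min_j a_n(h,z,w_j)>\max_j a_n(h',z',w_j).\tag{6}$$
For $1\le i,j\le K$, put
$$Q_{ij}(z)=\mathbf 1\{\eta_s\le a_s(H_{s-1}(z),z,u_i),\ \eta_n\le a_n(H_{s-1}(z),z,w_j)\},\qquad g_{ij}=Q_{ij}(z)-Q_{ij}(z').$$
Apply (B2) to plans that start with $z$ or $z'$ and follow both $\tilde r_s(\cdot,u_i)$ and $\tilde r_n(\cdot,w_j)$. This gives $\int g_{ij}f=0$. These $K^2$ integrals are Lipschitz functions of an array of at most $4MK<K^2$ values of $a_s$ and $a_n$.

Choose boxes $O_{ij}$ on which the two histories are $h$ and $h'$ and
$$a_s(h,z,u_{i-1})<\eta_s<a_s(h,z,u_i),\qquad a_n(h,z,w_{j-1})<\eta_n<a_n(h,z,w_j).$$
Choose $O_*$ with the same histories and with $\eta_n>a_n(h,z,w_K)$. This is possible because $w_K$ is interior, so $a_n(h,z,w_K)<1$.

By (6), $Q_{ij}(z')$ vanishes on all these boxes. Hence $g_{ij}=0$ on $O_*$, and $g_{ij}=\mathbf 1\{i'\le i,\ j'\le j\}$ on $O_{i'j'}$. In lexicographic order this matrix is triangular with unit diagonal. This is a type II test, so $a_n$ has order zero.

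**Step 4: $t<n$ and $1\le k<t$.** Now $a_n=a_n(w)$ is continuous and strictly increasing, so its range contains a rational interval $N$. Put
$$g_{b,\tau}=\mathbf 1\{\eta_n\le\tau\}\,\Delta_b(z,z').$$
Apply (B2) to plans that start with $z$ or $z'$ and follow both $\tilde r_t(\cdot,u)$ and $\tilde r_n(\cdot,a_n^{-1}(\tau))$. This gives $L(b,f)=0$.

The function $\Delta_b$ involves neither $\eta_n$ nor $\tau$. So the derivative bound holds. Moreover $g_{b,\tau}=\pm\mathbf 1\{\eta_n\le\tau\}$ on a box with $\eta_n$-side $N$ and other sides small around $\omega_0$. This is a type I test, so every $a_t$ has order zero.

We have shown that UB($n$) holds outside countably many exceptional sets. By Lemma 3 it is generic. If all outcomes before $n$ are finitely valued, each type I test depends on $b$ through finitely many values, and $L$ is Lipschitz in them. All the exceptional sets, and so their union, are then shy. Theorem 1 completes the proof. ∎

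### Proof of Theorem 2(ii)

I perturb the distribution of $\eta^t$ and then restore the observed distribution one period at a time.

Let $f^k$ be the joint density of $\eta^k$ and all potential outcomes dated at most $k$. Let $f^{k-}$ be its marginal without the outcomes dated $k$. Let $f_{d^k}$ be the density of $(Y^k(d^k),\eta^k)$, and put
$$A_k(h_k,x)=\int_{R(d^k,x)}f_{d^k}(y^k,\eta)\,d\eta.$$
The observed density $p(h_k\mid z^k)$ is $A_k$ evaluated at the vector $x=\Psi^k$ of indices along $h_k$.

**Step 1: an equivalent family.** I construct positive densities $\tilde f^k$, each with marginal $\tilde f^{k-1}$, and maps $\alpha_k(h_{k-1},x^k)$ that are increasing diffeomorphisms of $[0,1]$ in $x_k$. They will be smooth jointly in their arguments and a small parameter $\epsilon$, and will reduce to $f^k$ and $x_k$ at $\epsilon=0$. With $\alpha^k=(\alpha_1,\dots,\alpha_k)$ and $\tilde A_k$ computed from $\tilde f^k$, they will satisfy
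$$\tilde A_k(h,x)=A_k\big(h,\alpha^k(h,x)\big).\tag{7}$$

For $k<t$, change nothing. Take $\beta\in C_c^\infty((0,1)^t)$ equal to $\prod_{j\le t}(x_j-e_j)$ near $e$. For $k\ge t$, given the construction through $k-1$, set
$$\tilde f^{t-}=f^{t-}+\epsilon\,\partial_{1:t}\beta(\eta^t),\qquad \tilde f^{k-}=\tilde f^{k-1}f^{k-}/f^{k-1}\quad(k>t).$$
In both cases $\tilde f^{k-}$ has marginal $\tilde f^{k-1}$ and is positive for small $\epsilon$. Let $\tilde\psi_{d^{k-1}}$ be its marginal for $(Y^{k-1}(d^{k-1}),\eta^k)$.

Let $C(\cdot\mid h_{k-1},x^{k-1})$ be the distribution function of $\eta_k$ under $f^{k-}$, given $Y^{k-1}(d^{k-1})=y^{k-1}$ and $\eta^{k-1}\in R(d^{k-1},x^{k-1})$. Define $\tilde C$ likewise from $\tilde f^{k-}$. After the rectangle is rescaled to the unit cube, its volume cancels from numerator and denominator. So $C$ and $\tilde C$ extend smoothly to all $x^{k-1}\in[0,1]^{k-1}$, with positive densities. Define $\alpha_k$ by
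$$C(\alpha_k\mid h_{k-1},\alpha^{k-1})=\tilde C(x_k\mid h_{k-1},x^{k-1}),\tag{8}$$
and put
$$\tilde f_{d^k}(y^k,x)=\sigma(d^k)\,\partial_{1:k}\big[A_k(h,\alpha^k(h,x))\big].$$

Each $\alpha_j$ fixes $0$ and $1$, so the bracket vanishes whenever a side of $R(d^k,x)$ has length zero. The integral of $\tilde f_{d^k}$ over $R(d^k,x)$ therefore equals the bracket.

Now integrate the bracket over $y_k$, and use (8) and (7) at $k-1$. The result is $\tilde A_{k-1}\tilde C$ if $d_k=1$ and $\tilde A_{k-1}(1-\tilde C)$ if $d_k=0$. In either case it is the integral of $\tilde\psi_{d^{k-1}}$ over $R(d^k,x)$. Differentiating gives
$$\int\tilde f_{d^k}\,d\lambda_k(y_k)=\tilde\psi_{d^{k-1}}.\tag{9}$$

It remains to join these path densities into one density. Let $\hat f=\tilde f^{k-}f^k/f^{k-}$, with path marginals $\hat f_{d^k}$, and set
$$\tilde f^k=\hat f+\tilde f^{k-}\sum_{d^k}\frac{\tilde f_{d^k}-\hat f_{d^k}}{\tilde\psi_{d^{k-1}}}.$$
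Each summand involves only one outcome dated $k$, and by (9) it integrates to zero in that outcome. Since $\lambda_k$ is a probability measure, $\tilde f^k$ has marginal $\tilde f^{k-}$ and path marginals $\tilde f_{d^k}$. It equals $f^k$ at $\epsilon=0$, so by compactness it is positive for small $\epsilon$. This proves (7) at $k$.

Define new indices recursively by $\alpha^k(h,\tilde\Psi^k)=\Psi^k$. They are smooth, have positive derivative in $z_k$, and satisfy the overlap condition for small $\epsilon$. They are unchanged before period $t$, and no exclusion is required from $t$ on. By (7), the smooth model $(\tilde\Psi,\tilde f^T)$ generates the same data. Since $t\ge2$ and $\beta$ has compact support, each of $\eta_1,\dots,\eta_t$ keeps its marginal distribution. Thus $q_1,\dots,q_{t-1}$ are unchanged, and $v$ still corresponds to $e$.

**Step 2: the change in the MTRs.** A dot denotes the derivative in $\epsilon$ at zero. By (7) and (9) at $k=t$,
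$$\int A_t(h,x^{t-1},\alpha_t)\,d\lambda_t=\int A_t(h,x)\,d\lambda_t+\epsilon\,\sigma(d^t)\beta(x).$$
Solving for $\dot\alpha_t$ and substituting into (7) gives
$$\dot{\tilde A}_t=\sigma(d^t)\,\beta\,\frac{\partial_tA_t}{\int\partial_tA_t\,d\lambda_t}.$$
The fraction is a conditional density of $Y_t(d^t)$. Hence $\int y_t\,\dot{\tilde f}_{d^t}\,d\lambda^t=\partial_{1:t}(\beta\nu_{d^t})$, where
$$\nu_{d^t}(x)=\int\mathbb E\big[Y_t(d^t)\mid Y^{t-1}(d^{t-1})=y,\ \eta^{t-1}\in R(d^{t-1},x^{t-1}),\ \eta_t=x_t\big]\,d\lambda^{t-1}(y).$$

At $x=e$, only the term with all $t$ derivatives on $\beta$ survives, and it equals $\nu_{d^t}(e)$. The density of $\eta^t$ at $e$ has $\epsilon$-derivative one. The quotient rule gives
$$\dot{\tilde m}_{d^t}(v)=\frac{\kappa_{d^t}(f)}{f_{\eta^t}(e)},\qquad\kappa_{d^t}(f)=\nu_{d^t}(e)-\mathbb E[Y_t(d^t)\mid\eta^t=e].$$
The conclusion therefore holds for small $\epsilon\ne0$ whenever the numbers $\kappa_{d^t}(f)$ are nonzero and pairwise distinct.

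**Step 3: this condition is open and dense.** It is open because each $\kappa_{d^t}$ is continuous in $f$.

For density, fix $d^t$. Let $\bar y$ and $\varsigma>0$ be the mean and variance of $\lambda_t$. For small $\delta>0$, put
$$f_*=1+\delta\,(\eta_1-\tfrac12)\,\big(y_t(d^t)-\bar y\big)\in\mathcal F.$$
Direct calculation gives $\kappa_{d^t}(f_*)=-\delta\varsigma e_1/2$ if $d_1=1$ and $\delta\varsigma(1-e_1)/2$ if $d_1=0$. It also gives $\kappa_{\bar d^t}(f_*)=0$ for $\bar d^t\ne d^t$.

Along the segment $(1-\theta)f+\theta f_*$, each $\kappa$ is built from integrals of ratios of affine functions of $\theta$, with denominators bounded away from zero. It is thus real analytic on a neighborhood of $[0,1]$. The functions $\kappa_{d^t}$ and $\kappa_{d^t}-\kappa_{\bar d^t}$ are nonzero at $\theta=1$, so they are nonzero for all small $\theta>0$. Each of the finitely many required inequalities therefore holds on an open dense set, and so does their conjunction. ∎

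### Proof of Proposition 1

Let $\tilde q$ be the thresholds of an observationally equivalent structure that satisfies the maintained restrictions. They satisfy (B1), and $0\in\tilde I_t$. Fix interior values of the lagged instruments outside $E_t$. The functions
$$a_h(u)=q_t\big(h,z,\tilde r_t(h,z,u)\big)$$
are continuous, do not depend on $(z_s)_{s\in E_t}$, and vanish at $u=0$. Since $\sum_hP_h=1$, condition (B1) reads
$$\sum_h\int_u^{a_h(u)}P_h(x,z)\,dx=0\quad\text{for all }(z_s)_{s\in E_t}.\tag{10}$$

The set $S=\{u\in\tilde I_t:a_h(u)=u\text{ for all }h\}$ is closed and contains $0$. Let $u_0\in S$. By linear independence there are values $z^{(i)}$, as many as there are histories, at which the matrix $[P_h(u_0,z^{(i)})]_{i,h}$ is invertible.

At these values, (10) takes the form $\bar P(u)\,(a_h(u)-u)_h=0$, where
$$\bar P(u)_{ih}=\int_0^1P_h\big(u+\theta(a_h(u)-u),z^{(i)}\big)\,d\theta.$$
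This matrix is continuous in $u$ and invertible at $u_0$. So $S$ contains a neighborhood of $u_0$ in $\tilde I_t$. By connectedness, $S=\tilde I_t$.

Continuity extends this to boundary values of the instruments, and Lemma 2 gives $\tilde I_t=I_t$ and $\tilde r_t=r_t$. Finally, $q_1(z_1)=\Pr(D_1=1\mid Z_1=z_1)$ is always identified, so the last claim follows from (3). ∎
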